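\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\title{One-shot catalytic distillation by overwriting a memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distillation can be much cheaper per output when it is done in large batches. Fang and Liu showed that a catalyst, restored on its marginal upon success, makes the batch overhead available for a single output, with the same error and success probability. Their theorem holds whenever appending free systems, discarding, permuting and classical control are free. Here we give a shorter proof in the same generality. We distill once and then exchange the stored outputs, one at a time, for fresh inputs. The memory returns to its initial state because all of it has been overwritten, so its time average is a catalyst. This is the known cyclic catalyst, but the proof needs neither a formula for its components nor a shift of its quantum registers. Changing the weights in the average raises the success probability obtained from an $m$-output protocol from $p$ to $p^{1/m}$. Finally, a purpose-built resource theory shows that, under these assumptions alone, the catalyst cannot use fewer copies of the system or dispense with an $m$-valued clock.
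\end{abstract}

\section{Introduction}

Quantum communication and fault-tolerant computation rely on accurate resource states, which are usually distilled from noisy ones~\cite{Bennett96,BK05}. The cost of distillation is its overhead, the number of inputs spent per output. This cost depends on how many outputs are made together. For a full-rank source, a pure resource target and a fixed success probability, a single output of error $\ve$ requires $\Omega(\log(1/\ve))$ inputs~\cite{FL20}. In large batches, by contrast, magic states with noise below a threshold can be distilled with constant overhead~\cite{WHY24}.

Fang and Liu~\cite{FL26} closed this gap with a catalyst, an auxiliary system that takes part in a transformation and is then handed back~\cite{JP99,LWN24}. Their main theorem converts any $n$-to-$m$ protocol into a catalytic $\lceil n/m\rceil$-to-$1$ protocol with the same error and success probability. The catalyst may end up correlated with the output. Apart from the given protocol, only appending, discarding, permuting and classical control need to be free.

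Their proof adapts the cyclic construction of Duan, Feng, Li and Ying~\cite{DFLY05}, which Shiraishi and Sagawa~\cite{SS21} brought to correlated catalysis and which has since become standard~\cite{KDS21,TS22,GKS24}. A compact recent account of the deterministic, unit-rate case is Proposition~2 in the Supplemental Material of Ref.~\cite{APS26b}. These proofs start from a formula for the catalyst in terms of nested marginals of the batch output. They apply the batch protocol in one branch, shift a classical label and shift all the quantum registers. They then compute two partial traces to identify the output and recover the formula.

In this work, we use a protocol that makes this calculation unnecessary. A memory starts full of source states. The first round distills, releases one output and leaves the others in the memory. Each later round swaps one stored output for the incoming source states. After $m$ rounds the memory is again full of source states, however the outputs were correlated. Starting the cycle at a uniformly random round therefore gives a catalytic protocol.

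The simplification lies in the protocol and its verification. The catalyst that results is that of Ref.~\cite{FL26} up to relabeling, and the ingredients have clear precedents. Mixing over a cycle goes back to Ref.~\cite{DFLY05}. Weisz and Strelchuk~\cite{WS25} obtained cycles of auxiliary states from multi-copy transformations, and Ao, Philip and Streltsov~\cite{APS26a} spell out the passage from a cycle to a single catalyst for relative majorization. Li and Lipka-Bartosik~\cite{LL26} use swaps with a memory to compare sequential and collective preparation, and interpret catalysis as stationary sequential operation. Transpositions controlled by a random label are familiar from the convex-split method~\cite{AHJ18}, and replacing registers one at a time is the usual hybrid argument.

\section{Results}

\subsection{Preliminaries: free operations and distillation overhead}

We work in the setting of Ref.~\cite{FL26}, with finite-dimensional systems. A protocol is described by its successful branch, a completely positive trace-nonincreasing map. Free operations are closed under composition, and we assume throughout that the following are free:
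\begin{itemize}
\item[(F1)] appending systems in free states, discarding subsystems, and permuting identical subsystems;
\item[(F2)] classical control: reading a classical register, applying a free operation chosen by its value, and relabeling that value.
\end{itemize}
Declaring failure on a coin toss counts as classical control, so $p\cL$ is free if $\cL$ is free and $0\le p\le1$. This is automatic for the subnormalized free operations of Ref.~\cite{FL26}.

Fix a source $\rho$ and a target $\sigma$ on a system $S$, and let $\Delta(\alpha,\beta)=\frac12\|\alpha-\beta\|_1$. We write $\rho^{\ox n}\xrightarrow{(\ve,p)}\sigma^{\ox m}$ if a free operation maps $\rho^{\ox n}$ to $p\eta$, where $\eta$ is a state on $S^m$ whose $m$ single-system marginals are each within distance $\ve$ of $\sigma$. We write $\rho^{\ox k}\ox\omega\xrightarrow{(\ve,p)}\sigma\ox\omega$, for a state $\omega$ on a system $A$, if a free operation maps $\rho^{\ox k}\ox\omega$ to $p\nu$, where $\nu$ is a state on $SA$ with
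\[
\Delta(\nu_S,\sigma)\le\ve\qquad\text{and}\qquad\nu_A=\omega .
\]

\begin{definition}[Overheads~\cite{FL26}]
The one-shot, multi-shot average and one-shot catalytic overheads are, respectively,
\begin{align*}
C_{\ve,p}(\rho,\sigma)&=\min\{n:\rho^{\ox n}\xrightarrow{(\ve,p)}\sigma\},\\
\overline C_{\ve,p}(\rho,\sigma)&=\min\{\lceil n/m\rceil:\rho^{\ox n}\xrightarrow{(\ve,p)}\sigma^{\ox m}\},\\
\widetilde C_{\ve,p}(\rho,\sigma)&=\min\{k:\rho^{\ox k}\ox\omega\xrightarrow{(\ve,p)}\sigma\ox\omega\text{ for some }\omega\}.
\end{align*}
Here $n,m,k$ are positive integers and $\min\emptyset=\infty$.
\end{definition}

\subsection{General theory: from a batch to a single output}

The following is the main theorem of Ref.~\cite{FL26}. Its new proof, like the other proofs, is given in the Methods section.

\begin{theorem}[Fang and Liu]\label{thm:main}
Assume (F1) and (F2). For all states $\rho,\sigma$ and all $\ve,p\in[0,1]$,
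\[
\widetilde C_{\ve,p}(\rho,\sigma)\le\overline C_{\ve,p}(\rho,\sigma)\le C_{\ve,p}(\rho,\sigma).
\]
More precisely, if $\rho^{\ox n}\xrightarrow{(\ve,p)}\sigma^{\ox m}$ and $k=\lceil n/m\rceil$, then $\rho^{\ox k}\ox\omega\xrightarrow{(\ve,p)}\sigma\ox\omega$ for a state $\omega$ on $k(m-1)$ copies of $S$ and one $m$-valued classical register.
\end{theorem}

We do not need $\sigma$ to be pure or $n$ to be at least $m$. Table~\ref{tab:cycle} shows the cycle on which the proof rests.

\begin{table}[ht]
\centering
\begin{tabular}{cccclc}
\toprule
&\multicolumn{3}{c}{Memory before}&&\\
Round&$B_2$&$B_3$&$B_4$&Action after loading $\zeta$ into $B_1$&Released\\
\midrule
1&$\zeta$&$\zeta$&$\zeta$&distill $B_1B_2B_3B_4$&$o_1$\\
2&$o_2$&$o_3$&$o_4$&swap $B_1$ and $B_2$&$o_2$\\
3&$\zeta$&$o_3$&$o_4$&swap $B_1$ and $B_3$&$o_3$\\
4&$\zeta$&$\zeta$&$o_4$&swap $B_1$ and $B_4$&$o_4$\\
\midrule
1 again&$\zeta$&$\zeta$&$\zeta$&&\\
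\bottomrule
\end{tabular}
\caption{The cycle for $m=4$. Here $\zeta=\rho^{\ox k}$, and $o_1,\dots,o_4$ label the possibly correlated outputs of one batch. The catalyst is the memory in a uniformly random round, together with the round number.}
\label{tab:cycle}
\end{table}

\subsection{Success probability: reweighting and lengthening the cycle}

Only the first round of the cycle has any need to fail. Giving the rounds unequal weights turns this observation into a stronger bound.

\begin{theorem}\label{thm:root}
Assume (F1) and (F2). If $\rho^{\ox n}\xrightarrow{(\ve,p)}\sigma^{\ox m}$, then
$\widetilde C_{\ve,\,p^{1/m}}(\rho,\sigma)\le\lceil n/m\rceil$.
\end{theorem}

Thus $m$ consecutive uses of the catalyst all succeed with probability $p$, as one batch does, whereas Theorem~\ref{thm:main} gives $p^m$. In both theorems the catalyst is guaranteed to be restored only upon success. For exact transformations of bipartite pure states, this geometric mean appears in the work of Duan, Feng and Ying~\cite{DFY05}.

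Fang and Liu also trade success probability for a smaller overhead, using a second catalyst and a second calculation. Here it suffices to make the cycle longer.

\begin{theorem}[Fang and Liu]\label{thm:trade}
Assume (F1) and (F2), and let $\rho^{\ox n}\xrightarrow{(\ve,p)}\sigma^{\ox m}$. For an integer $1\le k\le n/m$, put $g=\lceil n/k\rceil$. There are a state $\omega$ on a system $A$ and a free operation mapping $\rho^{\ox k}\ox\omega$ to $p\nu$, where $\nu$ is a state on $SA$ and a classical flag, and $\nu_A=\omega$. In $\nu$ the flag is raised with probability $m/g$, and conditioned on this event the state of $S$ is within $\ve$ of $\sigma$.
\end{theorem}

The target is therefore obtained with probability $pm/g$. In this theorem, as in its original proof, the catalyst is restored on average over the flag. We do not claim that it is restored after conditioning on the flag.

\subsection{Limits of simplification: the clock and the memory}

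One might hope to simplify further by using a smaller catalyst, or one with no clock. At the generality of Theorem~\ref{thm:main}, neither is possible.

\begin{proposition}\label{prop:clock}
For all $k,m\ge1$ there is a resource theory satisfying (F1) and (F2), whose systems consist of copies of a qutrit $S$ and classical registers, with states such that $\rho^{\ox km}\xrightarrow{(0,1)}\sigma^{\ox m}$ and the following holds. In every transformation $\rho^{\ox k}\ox\omega\xrightarrow{(0,1)}\sigma\ox\omega$, the catalyst contains at least $k(m-1)$ copies of $S$. It also has a $\mathbb Z_m$-valued observable that is uniformly distributed in $\omega$ and that the transformation advances by one.
\end{proposition}

\section{Discussion}

We have shown that the ordering of overheads follows from one observation: a memory that has been completely overwritten with fresh inputs is back where it began. This observation does not involve the quality of the outputs or their correlations. That is why the same cycle also handles unequal success probabilities and dummy outputs.

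The catalyst is still about as large as the batch it replaces. Fang and Liu ask whether smaller ones exist~\cite{FL26}. Proposition~\ref{prop:clock} shows that any improvement must use more than (F1), (F2) and the existence of a batch protocol. Our example is artificial and concerns zero error, so it leaves the question open for magic and entanglement. For bounds on the resource content of correlated catalysts, see Ref.~\cite{RT22}.

\section{Methods}

\subsection{Proof of Theorem~\ref{thm:main}}

The second inequality follows by taking $m=1$. For the first, let $\rho^{\ox n}\xrightarrow{(\ve,p)}\sigma^{\ox m}$. We may assume $p>0$, since the zero map serves for $p=0$.

Put $k=\lceil n/m\rceil$ and $\zeta=\rho^{\ox k}$, and let the blocks $B_1,\dots,B_m$ be copies of $S^k$. Call a block \emph{good} if the marginal on its first factor $S$ is within $\ve$ of $\sigma$. Discard $km-n$ inputs before the given protocol, and append $k-1$ free systems to each output after it. This gives a free operation $\cL_1$ on $B_1\cdots B_m$ that maps $\zeta^{\ox m}$ to $p$ times a state in which every block is good. For $2\le j\le m$, let $\cL_j$ be $p$ times the channel that swaps $B_1$ and $B_j$.

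Start the memory $B_2\cdots B_m$ in $\omega_1=\zeta^{\ox(m-1)}$. In round $j=1,\dots,m$, load $\zeta$ into $B_1$, apply $\cL_j$ and release $B_1$. This defines normalized states by
\begin{equation}\label{eq:run}
\cL_j(\zeta\ox\omega_j)=p\,\nu_j,\qquad\omega_{j+1}=\tr_{B_1}\nu_j .
\end{equation}
Round $1$ makes every block good. Afterwards a memory block $B_j$ is touched only in round $j$, which moves its content to $B_1$ and leaves an independent copy of $\zeta$ in its place. Hence $B_1$ is good in every $\nu_j$, and $\omega_{m+1}=\zeta^{\ox(m-1)}=\omega_1$.

Take $\omega=\frac1m\sum_{j=1}^m\omega_j\ox\proj j$. Let $\Lambda$ read $j$, apply $\cL_j$ and replace $j$ by $j+1$ modulo $m$. It is free by (F2), and Eq.~\eqref{eq:run} gives
\begin{equation}\label{eq:avg}
\Lambda(\zeta\ox\omega)=p\,\nu,\qquad\nu=\frac1m\sum_{j=1}^m\nu_j\ox\proj{j+1}.
\end{equation}
Since $\omega_{m+1}=\omega_1$, we have $\tr_{B_1}\nu=\omega$. By convexity of the trace distance, $B_1$ is good in $\nu$. Discarding all but its first factor completes the proof.\qed

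\medskip
Two remarks relate this to Ref.~\cite{FL26}; neither is needed for the proof. First, solving Eq.~\eqref{eq:run} gives $\omega_{j+1}=\zeta^{\ox(j-1)}\ox\tr_{B_1\cdots B_j}\nu_1$. So $\omega$ is the catalyst used there, up to the numbering of the outputs and of the clock values. Second, the factor $p$ on the swaps makes all rounds equally likely to succeed, so that success does not bias the clock. It corresponds to the normalization $1/p$ placed on the distilling branch in Ref.~\cite{FL26}.

\subsection{Proof of Theorem~\ref{thm:root}}

Again assume $p>0$, and put $q=p^{1/m}$. Let $\Lambda'$ be $\Lambda$ with the factor $p$ removed from the swaps. The states $\omega_j$ and $\nu_j$ are unchanged, and round $j$ now succeeds with probability $p_j$, where $p_1=p$ and $p_2=\dots=p_m=1$. Choose the probability vector
\[
(w_1,w_2,\dots,w_m)\propto(1,q^{m-1},q^{m-2},\dots,q),
\]
and set $w_{m+1}=w_1$. Then $p_jw_j=q\,w_{j+1}$ for $1\le j\le m$. For $\omega'=\sum_jw_j\,\omega_j\ox\proj j$ we obtain
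\[
\Lambda'(\zeta\ox\omega')=q\sum_{j=1}^mw_{j+1}\,\nu_j\ox\proj{j+1}.
\]
The sum is a state in which $B_1$ is good, and its partial trace over $B_1$ is $\omega'$. Discard all but the first factor of $B_1$ as before.\qed

\subsection{Proof of Theorem~\ref{thm:trade}}

We have $g\ge m$ and $gk\ge n$. Repeat the proof of Theorem~\ref{thm:main} with $g$ blocks of size $k$, letting $\cL_1$ put the padded outputs in $B_1,\dots,B_m$ and free states in the remaining blocks. After $g$ rounds the memory has been overwritten, so the catalyst marginal is restored as before. The block $B_1$ is good in $\nu_j$ for $j\le m$. Let $\Lambda$ also append a classical flag, raised exactly when the value read satisfies $j\le m$. The flag selects $m$ of the $g$ equally weighted terms in the analogue of Eq.~\eqref{eq:avg}, and $B_1$ is good in their average.\qed

\subsection{Proof of Proposition~\ref{prop:clock}}

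Give $S$ the orthonormal basis $|0\rangle,|a\rangle,|b\rangle$. For a basis string $x$ of any system, let $n_a(x)$ and $n_b(x)$ count the qutrits in states $a$ and $b$, and put
\[
N(x)=n_a(x)+k\,n_b(x),\qquad r(x)=n_a(x)\bmod km\ \in\{0,\dots,km-1\}.
\]
The free states are those supported on strings with $N=0$. An operation is free if the diagonal of its output depends only on the diagonal of its input, and every transition $x\to y$ of positive probability satisfies
\begin{equation}\label{eq:rule}
N(y)<N(x)\qquad\text{or}\qquad\big(N(y),r(y)\big)=\big(N(x),r(x)\big).
\end{equation}
These operations preserve free states up to normalization. The relation~\eqref{eq:rule} is transitive, is compatible with concatenating strings, and ignores classical registers. The class is therefore closed under composition, tensor products and classical control. Appending free states and permuting change neither $N$ nor $r$, while discarding either lowers $N$ or changes neither. Thus (F1) and (F2) hold.

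Let $\rho=\proj a$ and $\sigma=\proj b$. Measure $km$ qutrits, and prepare the string $b^m$ if every outcome is $a$ and the string $0^m$ otherwise. This obeys Eq.~\eqref{eq:rule}, so $\rho^{\ox km}\xrightarrow{(0,1)}\sigma^{\ox m}$.

Now suppose that $\rho^{\ox k}\ox\omega\xrightarrow{(0,1)}\sigma\ox\omega$, and draw a string $X$ from the diagonal of $\omega$. With probability one, the operation takes $a^kX$ to a string of the form $bY$, and $Y$ has the same law as $X$. Since $N(a^k)=N(b)$, Eq.~\eqref{eq:rule} gives $N(Y)\le N(X)$. The two sides have the same mean, so they are equal almost surely. Eq.~\eqref{eq:rule} then forces
\[
r(Y)\equiv r(X)+k\pmod{km}.
\]
Hence the observable $J=\lfloor r/k\rfloor$ satisfies $J(Y)\equiv J(X)+1\pmod m$. Its law is invariant under this shift and is therefore uniform. In particular, $J(X)=m-1$ has positive probability, which requires at least $k(m-1)$ qutrits in the catalyst.\qed

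\end{document}
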